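# CONE-INVEXITY AND LAGRANGE MULTIPLIERS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Craven and Glover characterized cone-invexity at a Kuhn-Tucker point, in normed spaces and under a weak\* closedness hypothesis, by an inequality for the Lagrangean. We prove this characterization by separating a polytope from a cone. No theorem of the alternative is used, and their constraint qualifications are removed. The argument also covers quasidifferentiable functions. Examples show that the printed statement needs two corrections: the cone defining invexity must be replaced by its closure, and the assertion about the Wolfe dual must be amended.

*Mathematics subject classification:* 90C26, 90C30, 90C46.

## 1. Introduction

Hanson [6] found that a Kuhn-Tucker point is a global minimum whenever the objective and constraints satisfy the gradient inequality with a common vector $\eta$ in place of the displacement $x-a$. For the program

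$$(P)\qquad \text{Minimize } f_0(x)\quad\text{subject to } -g(x)\in S,$$

with $S$ a closed convex cone, this property of $f=(f_0,g)$ is called *cone-invexity*. The main theorem of Craven and Glover [2, Theorem 2, with variants in Theorems 3 and 8] identifies it with minimization of the Lagrangean at $a$ for every multiplier. It assumes that certain cones $J_x$ are weak\* closed, and that $g$ satisfies a Slater-type or convexity condition.

Simple proofs are known in finite dimensions. Ben-Israel and Mond [1] treat functions and programs on $\mathbf R^n$, with an explicit $\eta$ for a single function. Martínez-Legaz [7] treats finite families by Gale's alternative theorem; see also [9] for locally Lipschitz functions. For general cones in normed spaces, the proofs known to us are those of [2]. The first homogenizes the inclusion for $\eta$ and quotes Motzkin's alternative theorem, a relative of the Farkas theorems in [3]. The second proves an alternative theorem by separation in the weak\* dual, followed by the bipolar theorem. Both then use the additional condition on $g$ to deal with multipliers whose objective component is zero.

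In this note we (a) prove the characterization directly, with one separation step in the norm topology and no additional condition on $g$ (Theorem 1); (b) deduce the duality statements (Theorem 2); (c) apply the same argument to quasidifferentiable functions (Theorem 3). The closedness hypothesis on $J_x$ is retained.

Two assertions of [2, Theorem 2] are false if read literally, and we prove them in corrected form. First, the cone $K_0$ used there need not be closed, and the characterization can then fail (Example 1). We use its closure, which changes nothing when $K_0$ is closed. Second, $K_0$-invexity does not make the Kuhn-Tucker pair optimal for the Wolfe dual (Example 2). Invexity for $\mathbf R_+\times S$ does.

## 2. Definitions and symbols

Let $X$ and $Y$ be real normed spaces, $X_0\subset X$ an open set, and $S\subset Y$ a closed convex cone. Put $Z=\mathbf R\times Y$, and let $f=(f_0,g):X_0\to Z$. A prime on a space denotes its topological dual. For a cone $T$, the continuous linear functionals nonnegative on $T$ form the cone $T^*$. The feasible set and Lagrangean of $(P)$ are

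$$E=\{x\in X_0:-g(x)\in S\},\qquad L(x,\lambda)=f_0(x)+\lambda g(x).$$

Fix $a\in E$, and define the convex cones

$$S_0=\{\alpha(y+g(a)):\alpha\ge0,\ y\in S\},\qquad K_0=\mathbf R_+\times S_0,\qquad C=\overline{K_0}.$$

For instance, $C=K_0$ if $S$ is polyhedral or $g(a)=0$. A functional $\lambda$ lies in $S_0^*$ exactly when $\lambda\in S^*$ and $\lambda g(a)\ge0$. Since $-g(a)\in S$, it follows that

$$S_0^*=\{\lambda\in S^*:\lambda g(a)=0\},\qquad C^*=K_0^*=\mathbf R_+\times S_0^*.$$

Except in Section 4, $f$ is assumed to have a continuous linear Gâteaux derivative $f'(a)$. The set of *Lagrange multipliers* at $a$ is

$$\Lambda=\{\lambda\in S_0^*:(1,\lambda)f'(a)=0\},$$

and $a$ is a *Kuhn-Tucker point* if $\Lambda\neq\varnothing$. For a convex cone $K\subset Z$ and a set $D\subset X_0$, call $f$ *$K$-invex at $a$ on $D$* if

$$(\forall x\in D)(\exists\eta\in X)\qquad f(x)-f(a)-f'(a)\eta\in K. \tag{1}$$

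For $x\in X_0$ put

$$J_x=\{(r(f(x)-f(a)),\ rf'(a)):r\in C^*\}\subset\mathbf R\times X'.$$

Let $\mathcal F$ be the family of finite sets $F\subset X$ with $0\in F=-F$. By the definition of the weak\* topology, the sets

$$U_F=\{w\in X':|w\xi|<1\text{ for all }\xi\in F\}\qquad(F\in\mathcal F)$$

form a base of neighborhoods of $0$ in $X'$.

The only result quoted in the proofs of Section 3 is the following.

**Separation theorem.** *In a real normed space, if a nonempty compact convex set is disjoint from a closed convex cone, then some continuous linear functional is negative on the set and nonnegative on the cone.*

This is [10, Theorem 3.4(b)], since a linear functional bounded below on a cone has infimum zero there.

## 3. Differentiable functions

**THEOREM 1.** *Let $a$ be a Kuhn-Tucker point, let $D\subset X_0$, and let $J_x$ be weak\* closed for each $x\in D$. Then $f$ is $C$-invex at $a$ on $D$ if and only if*

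$$(\forall x\in D)(\forall\lambda\in\Lambda)\qquad L(x,\lambda)\ge L(a,\lambda). \tag{2}$$

**PROOF.** Fix $x\in D$, and write $c=f(x)-f(a)$ and $M=f'(a)$. Thus $L(x,\lambda)-L(a,\lambda)=(1,\lambda)c$. If $c-M\eta\in C$ and $\lambda\in\Lambda$, then $(1,\lambda)c\ge(1,\lambda)M\eta=0$.

Suppose instead that $c-M\eta\notin C$ for all $\eta$. For each $F\in\mathcal F$ the polytope $c-M(\operatorname{conv}F)$ misses $C$, so separation gives $r\in C^*$ with

$$rc<rM\xi\qquad(\xi\in F).$$

Since $0\in F$, we may scale $r$ so that $rc=-1$. Since $F=-F$, we then have $rM\in U_F$. As $F$ is arbitrary and $J_x$ is weak\* closed, $(-1,0)\in J_x$. That is, some $(\tau,\mu)\in C^*$ satisfies

$$(\tau,\mu)c=-1,\qquad(\tau,\mu)M=0. \tag{3}$$

Take any $\lambda\in\Lambda$, and for $t>0$ define $\lambda_t$ by

$$(1,\lambda_t)=\frac{(1,\lambda)+t(\tau,\mu)}{1+t\tau}. \tag{4}$$

This functional lies in $C^*$ and annihilates $M$, so $\lambda_t\in\Lambda$. Its value at $c$ is negative once $t>(1,\lambda)c$. Hence (2) fails. ∎

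**REMARK 1.** (i) The choice $D=E$ gives the characterizations in Theorems 2 and 3 of [2] together. Those theorems also assume one of three conditions: $-g'(a)u$ is in the algebraic interior of $S$ for some $u$; $g$ is $S$-convex at $a$; or $\mu g'(a)\ne0$ for each nonzero $\mu\in S_0^*$. These serve to handle the case $\tau=0$ of (3). Formula (4) treats all $\tau\ge0$ alike.

(ii) The proof does not use homogenization, the bipolar theorem, the description of weak\* continuous functionals, or the convexity of $J_x$.

(iii) The derivation of (3) uses neither the form of $C$ nor $\Lambda\ne\varnothing$. It therefore also proves criterion (9) of [2]: for any closed convex cone $K$ whose corresponding sets $J_x$ $(x\in D)$ are weak\* closed, (1) holds exactly when $rf(x)\ge rf(a)$ for all $x\in D$ and all $r\in K^*$ with $rf'(a)=0$.

(iv) Theorem 1 itself contains the separation of a point from a closed convex cone, so every proof of it must establish or quote that much. To see this, given $y\in Y$, take $X_0=X=\mathbf R$, $a=0$, $f_0=0$, $g(x)=x^2y$ and $D=\{1\}$. Then $\Lambda=S^*$, and $J_1$ is a convex cone in a line, hence closed. The theorem says that $y\in S$ exactly when $\lambda y\ge0$ for all $\lambda\in S^*$.

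**REMARK 2.** Both devices in the proof have precedents. Testing on finite sets to reach a weak\* closure is the pattern of Helly's lemma and Goldstine's theorem. Solvability of linear systems within bounded sets is studied by Fan [4], and recently in [8]. Adding a multiplier with $\tau=0$ to a Kuhn-Tucker multiplier is familiar from Gauvin's theorem on bounded multiplier sets [5]. What is offered here is their combination as a proof of the theorem of [2].

The *Wolfe dual* and *Lagrangean dual* of $(P)$ are

$$(D_1)\qquad\text{Maximize } L(u,\mu)\quad\text{subject to } u\in X_0,\ \mu\in S^*,\ (1,\mu)f'(u)=0;$$

$$(D_2)\qquad\text{Maximize } \phi(\mu)=\inf_{x\in X_0}L(x,\mu)\quad\text{subject to }\mu\in S^*.$$

For $(D_1)$, we take $f$ to be differentiable throughout $X_0$. Let $W$ be the set of points $u$ occurring in feasible pairs $(u,\mu)$.

**THEOREM 2.** *Let $a$ be a Kuhn-Tucker point.*

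(a) *Let $J_x$ be weak\* closed for each $x\in X_0$. Then $f$ is $C$-invex at $a$ on $X_0$ if and only if every $\lambda\in\Lambda$ is optimal for $(D_2)$ with $\phi(\lambda)=f_0(a)$.*

(b) *Let $T\subset Y$ be a convex cone, and let $f$ be $(\mathbf R_+\times T)$-invex on $W$ at each point of $W$. Let $\lambda\in\Lambda$. Then $L(u,\mu)\le L(a,\lambda)$ for every feasible pair $(u,\mu)$ of $(D_1)$ with $\mu\in T^*$. In particular, if $T=S$ then $(a,\lambda)$ is optimal for $(D_1)$. If $T=S_0$, it is optimal among the feasible pairs with $\mu g(a)=0$.*

**PROOF.** For $\mu\in S^*$ and $\lambda\in\Lambda$,

$$\phi(\mu)\le L(a,\mu)\le f_0(a)=L(a,\lambda). \tag{5}$$

(a) With $D=X_0$, condition (2) says that $\phi(\lambda)=f_0(a)$ for all $\lambda\in\Lambda$. By (5), any such $\lambda$ is optimal. Now apply Theorem 1.

(b) The pair $(a,\lambda)$ is feasible, so $a\in W$. Hence $f(a)-f(u)-f'(u)\eta\in\mathbf R_+\times T$ for some $\eta$. Applying $(1,\mu)$ gives $L(u,\mu)\le L(a,\mu)$, and (5) completes the proof. ∎

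## 4. Nondifferentiable functions

Suppose now that the directional derivative

$$h(\xi)=\lim_{\alpha\downarrow0}\alpha^{-1}\bigl(f(a+\alpha\xi)-f(a)\bigr)$$

exists for each $\xi\in X$. As in [2, Theorem 8], assume that $f_0$ and each $\mu g$ $(\mu\in S_0^*)$ are *quasidifferentiable* at $a$. This means that their directional derivatives are the support functions of nonempty weak\* compact convex sets $\partial f_0(a)$ and $\partial(\mu g)(a)$ in $X'$.

For $r=(\tau,\mu)\in C^*$, the function $rh$ is then the support function of the weak\* compact convex set $\partial(rf)(a)=\tau\,\partial f_0(a)+\partial(\mu g)(a)$. Such a set consists of all members of $X'$ majorized by its support function ([10, Theorem 3.4(b)], in the weak\* topology). Thus, as usual,

$$\partial(rf)(a)=\{w\in X':w\le rh\}.$$

Invexity is now defined by (1) with $h(\eta)$ in place of $f'(a)\eta$. The other definitions become

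$$\Lambda=\{\lambda\in S_0^*:0\in\partial f_0(a)+\partial(\lambda g)(a)\}=\{\lambda\in S_0^*:(1,\lambda)h\ge0\},$$

$$J_x=\{(r(f(x)-f(a)),\,w):r\in C^*,\ w\in\partial(rf)(a)\}.$$

**THEOREM 3.** *Under these quasidifferentiability assumptions, let $\Lambda\ne\varnothing$, let $D\subset X_0$, and let $J_x$ be weak\* closed for each $x\in D$. Then $f$ is $C$-invex at $a$ on $D$ if and only if (2) holds. Theorem 2(a) also remains valid.*

**PROOF.** Fix $x\in D$ and put $c=f(x)-f(a)$. If $c-h(\eta)\in C$ and $\lambda\in\Lambda$, then $(1,\lambda)c\ge(1,\lambda)h(\eta)\ge0$.

Suppose there is no such $\eta$, and let

$$\Gamma=\{(\xi,z)\in X\times Z:z-h(\xi)\in C\}.$$

Points outside $C$ can be separated from $C$. Hence $(\xi,z)\in\Gamma$ exactly when $rz\ge w\xi$ for all $r\in C^*$ and $w\in\partial(rf)(a)$, and so $\Gamma$ is a closed convex cone.

For each $F\in\mathcal F$ the polytope $(\operatorname{conv}F)\times\{c\}$ misses $\Gamma$. Choose a continuous functional $(\xi,z)\mapsto rz-w\xi$ that is negative on the polytope and nonnegative on $\Gamma$. Evaluation at $(0,z)$, for $z\in C$, gives $r\in C^*$. Evaluation at $(\xi,h(\xi))$ gives $w\le rh$. Also $rc<w\xi$ for $\xi\in F$, so after scaling we have $rc=-1$ and $w\in U_F$.

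It follows that $(-1,0)\in J_x$. Thus some $(\tau,\mu)\in C^*$ has $(\tau,\mu)c=-1$ and $(\tau,\mu)h\ge0$. Formula (4) again defines members $\lambda_t$ of $\Lambda$, and these violate (2) for large $t$. Finally, the proof of Theorem 2(a) uses only this equivalence and (5). ∎

## 5. Examples

In each example $X_0=X=\mathbf R$ and $a=0$. The cone $C^*$ is finitely generated, so each $J_x$ is finitely generated and hence closed. Also $g'(0)u\in-\operatorname{int}S$ for $u=1$ or $u=-1$. Thus the regularity hypotheses of [2, Theorem 2] hold throughout.

**EXAMPLE 1** (the closure of $K_0$ is needed). Let

$$S=\{y\in\mathbf R^3:y_1\ge(y_2^2+y_3^2)^{1/2}\},\qquad f_0(x)=x,\qquad g(x)=-(1+x,\,1,\,x^2).$$

Here $S^*=S$, and $S_0^*$ is the ray generated by $\lambda=(1,-1,0)$. Hence $\Lambda=\{\lambda\}$. Since $L(\cdot,\lambda)=0$, condition (2) holds on $\mathbf R$.

The point $x=1$ is feasible, and

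$$f(1)-f(0)-f'(0)\eta=\bigl(1-\eta,\ (\eta-1,0,-1)\bigr).$$

Suppose this lies in $K_0$. The first component gives $\eta\le1$, and applying $\lambda$ to the second gives $\eta\ge1$. So $(0,0,-1)\in S_0$, which requires $(\alpha,\alpha,-1)\in S$ for some $\alpha\ge0$. This is impossible. Therefore $f$ is not $K_0$-invex at $0$ on $E$, although it is $C$-invex there by Theorem 1.

**EXAMPLE 2** ($K_0$-invexity does not suffice for the Wolfe dual). Let $S=\mathbf R_+$, $f_0(x)=x^2$ and $g(x)=-e^x$. Then $\Lambda=\{0\}$ and $K_0=\mathbf R_+\times\mathbf R$. The same cone arises at every other base point, since $g<0$.

With $\eta=x-u$, the function $f$ is $K_0$-invex on $\mathbf R$ at every $u$. However, $(u,2ue^{-u})$ is feasible for $(D_1)$ for all $u\ge0$, and has value $u^2-2u$. So $(D_1)$ is unbounded.

**EXAMPLE 3** (all multipliers must be tested). Let $S=\mathbf R_+^2$, $f_0(x)=-x$ and $g(x)=(x+x^2,\,x-x^2)$. Then $E=[-1,0]$ and $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$. For $\lambda\in\Lambda$ we have $L(x,\lambda)=(\lambda_1-\lambda_2)x^2$.

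The multiplier $(1,0)$ satisfies the inequality in (2) everywhere, and is optimal for $(D_2)$ with value $f_0(0)$. The multiplier $(0,1)$ violates the inequality at $x=-1$, so $f$ is not $C$-invex at $0$ on $E$. Thus Theorems 1 and 2(a), like their counterparts in [2], must refer to every multiplier.
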